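# From Laplace to CUSUM: How Mamba Tracks Hidden Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

One Mamba head suffices to predict a switching Markov chain optimally when a special token announces every switch: its gate erases the state on that token. We determine what remains of this ability when the switches are hidden and occur at rate $p$. Although the gate now has no token to react to, selectivity turns out to be exponentially useful. For one layer with $H$ heads and a polynomially Lipschitz readout, the best excess loss is $p^{1-\Theta(1/H)}$ with constant gates and $p^{1-\exp(-\Theta(H))}$ with selective gates, up to logarithmic factors. Coming within a polylogarithmic factor of the optimal excess loss therefore takes $\Theta(\log(1/p)/\log\log(1/p))$ heads without selectivity and $\Theta(\log\log(1/p))$ heads with it. The lower bounds hold for every head width and every fixed convolution window. In the construction the gates never reset. They record polynomial moments of a cumulative-sum path, from which the readout removes the obsolete data afterwards.

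## 1 Introduction

Selective state space models (SSMs) such as Mamba let the decay of their state depend on the input (Gu & Dao, 2023; Dao & Gu, 2024). The usual explanation of the benefit is that a gate recognizes a token and decides whether to keep the past. Bondaschi et al. (2025) give a clean instance. They prove that one layer represents Laplacian smoothing, the Bayes predictor for a random first-order Markov chain. They then let the chain be redrawn at random times, each marked by a *switch token*. A single trained head still implements the optimal predictor, by setting its gate to zero on that token and to one elsewhere.

Changes in real data are rarely marked. Without the marker, every short pattern can occur both before and after a switch, so the gate has nothing to recognize. Nor can it react to accumulated evidence, because it does not see the state. This raises the question:

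> **How much of Mamba's optimality survives without the switch token, and is selectivity still of any use?**

We answer it in terms of the number $H$ of heads, that is, of distinct gates. Every predictor has excess loss $\Omega(p)$, where $p$ is the switching rate. The table gives our results for one layer, with $n=\lceil1/p\rceil$.

| Gates | Best excess loss, up to logarithms | Heads for excess loss $p\cdot\mathrm{polylog}\,n$ |
|---|---|---|
| Constant | $p^{1-\Theta(1/H)}$ | $\Theta(\log n/\log\log n)$ |
| Selective | $p^{1-\exp(-\Theta(H))}$ | $\Theta(\log\log n)$ |

Our contributions hold for every alphabet, Markov order and Dirichlet parameter:

- We determine the tradeoff for constant gates up to a factor of two in the number of heads (Sec. 3).
- We construct a selective layer that needs almost exponentially fewer heads, through a mechanism that does not involve resetting (Sec. 4.1).
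- We show that its number of heads is optimal up to a constant factor (Sec. 4.2). In particular, the single-head optimality of Bondaschi et al. depends on the switch token. Without it, one head has excess loss $\widetilde\Omega(p^{2/3})$, and every fixed number of heads is polynomially suboptimal.

### 1.1 Related Work

The closest work is Bondaschi et al. (2025), whose Sec. 5.1 treats announced switches empirically. Their lower bound counts the bits of state needed for one stationary chain, and does not distinguish between kinds of gates. Dudley et al. (2026) construct transformers for in-context change-point problems, and Qin et al. (2026) analyze gated linear attention under autoregressive drift. Arda et al. (2026) prove regret lower bounds for SSMs in regression, and Song (2026) finds the number of fixed decay modes needed for power-law memory. These works do not bound the number of gates needed under hidden switches. Cirone et al. (2024) show that selective SSMs compute features of the path signature of their input. Our Lemma 3 is a quantitative instance of their observation.

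Coding a piecewise-stationary source costs a logarithmic amount per switch (Merhav, 1993; Willems, 1996). Efficient methods run logarithmically many restarted estimators (Hazan & Seshadhri, 2009; György et al., 2012), or doubly logarithmically many at some cost in regret (Lu & Hazan, 2022). Wilson et al. (2013) mix a few moving averages. All of these update their mixture weights by nonlinear feedback, which one Mamba layer lacks. Mattern (2015) analyzes a single exponential smoother. Foucault & Meyniel (2021) find experimentally that gating helps nonlinear recurrent networks on closely related data.

We borrow three ideas: the cumulative-sum (CUSUM) path of Page (1954), the selection of the largest consistent scale (Lepski, 1990), and the entropy method for random walks on groups (Kaimanovich & Vershik, 1983; Benjamini et al., 2015).

## 2 Problem setup

The alphabet size $S\ge2$, order $k\ge1$, prior parameter $\beta>0$ and window $w$ are fixed. The notation $\lesssim$, $\gtrsim$ and $O(\cdot)$ hides constants that depend only on them. The rate $p$ is sufficiently small, $n=\lceil1/p\rceil$, and the sequence length satisfies $T\ge n^2$.

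### 2.1 Input data: Markov chains with hidden switches

Let $\mathcal X=\{1,\dots,S\}$, and let $c_t=x_{t-k}^{t-1}$ be the context of $x_t$. Tokens with index at most $0$ equal $1$. A random kernel has independent $\mathrm{Dir}(\beta\mathbf 1)$ rows $P(\cdot\mid c)$, one for each $c\in\mathcal X^k$.

**Data generation.**

1. Draw a random kernel $P_1$.
2. For each $t\ge2$, draw a fresh kernel $P_t$ with probability $p$, and otherwise set $P_t=P_{t-1}$.
3. Draw $x_t\sim P_t(\cdot\mid c_t)$.

A *segment* is a maximal time interval with a single kernel. Only the tokens are observed.

### 2.2 Mamba architecture

Let $z_t=x_{t-w+1}^t$ be the convolution window. A Mamba-2 head multiplies its state by a scalar gate and adds a matrix determined by $z_t$. Whatever its width, its state is therefore a linear image of the vector

$$\boldsymbol v_t^h=a_h(z_t)\,\boldsymbol v_{t-1}^h+\boldsymbol e_{z_t},\qquad \boldsymbol v_0^h=0,\tag{1}$$

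whose coordinates are indexed by $\mathcal X^w$.

A **layer with $H$ heads** consists of gates $a_1,\dots,a_H$ and a readout $F$, and predicts the distribution

$$q_t=F(\boldsymbol v_t,z_t),\qquad \boldsymbol v_t=(\boldsymbol v_t^1,\dots,\boldsymbol v_t^H).$$

It is **non-selective** if every $a_h$ is constant. Our lower bounds allow arbitrary complex gates with $|a_h(z)|\le1$. Our constructions use gates in $(0,1)$ that depend only on $x_t$, as in Mamba-2.

The readout may be any function that is $L$-Lipschitz in $\boldsymbol v_t$, in supremum norms, on the reachable states, where $L\ge1$. Some restriction is necessary, since the constant gate $1/3$ stores the entire history in its digits. Networks with polynomial widths and weights have polynomial $L$ (App. A.2).

### 2.3 Learning task: next-token prediction

We measure the cross-entropy loss in excess of that of an oracle that knows the kernels:

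$$R=\frac1T\sum_{t=1}^TR_t,\qquad R_t=\mathbb E\,D_{\rm KL}\big(P_{t+1}(\cdot\mid c_{t+1})\,\|\,q_t\big).$$

With probability $p$, the kernel $P_{t+1}$ is fresh and independent of $q_t$. By Pinsker's inequality, every predictor, including the Bayes predictor, therefore has

$$R_t\gtrsim p.\tag{2}$$

## 3 Can fixed decay rates track hidden switches?

A non-selective layer is a bank of moving averages of window counts. An average over $U$ tokens has squared error about $1/U$, and becomes reliable about $U$ steps after a switch. Spacing $H$ time scales geometrically between $1$ and $n$ thus costs about $n^{1/(H+1)}$ per switch. No readout or fixed window does substantially better.

**Theorem 1.** *There is a constant $C$ such that, for every $H\ge1$, some non-selective layer with at most $H$ heads, $w=k+1$ and $L\le n^C$ has*

$$R\le p^{\,1-\frac1{H+1}}\log^Cn.$$

*Conversely, every non-selective layer with $H$ heads has*

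$$R\gtrsim\frac{p^{\,1-\frac1{2H+1}}}{\sqrt H\,\log(LT)}.$$

The two parts are proved in Apps. B and C.

## 4 How selectivity tracks hidden switches

### 4.1 Main theorem: selective heads are exponentially more effective

**Theorem 2.** *There are constants $\gamma,C>0$ such that, for every $H\ge1$, some layer with at most $H$ heads, $w=k+1$ and $L\le n^C$ has*

$$R\le p^{\,1-3e^{-\gamma H}}\log^Cn.$$

*Its gates lie in $(0,1)$ and depend only on whether $x_t=1$. In particular, $O(\log\log n)$ heads give $R\lesssim p\log^Cn$.*

#### 4.1.1 Key mechanism and proof sketch

**Main idea.** Index the past by its age $u$, and let $Y_u$ be the number of ones among $x_{t-u},\dots,x_t$. Suppose the last $U$ tokens contain one switch, at age $s$. Then the path $(u,Y_u)$ stays within about $\sqrt U$ of a broken line, with one slope for the current segment and another for the previous one. Two facts let the layer use this picture.

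**(i) Selective gates record moments of the path.** The gate $a(x)=\exp(-\lambda-\mu\mathbf 1\{x=1\})$ gives the token of age $u$ a weight of essentially $e^{-\lambda u-\mu Y_u}$. Take finite differences in $(\lambda,\mu)$. A constant number of heads then yields the transition counts weighted by $e^{-\lambda u}\psi(u,Y_u)$, for every polynomial $\psi$ of bounded degree. The readout can choose $\psi$ *after* the data have been stored.

**(ii) A polynomial can erase the previous segment.** Let $g(u,Y)=0$ be the equation of the old line. Then $|g|$ is about $\sqrt U$ on the previous segment, and of order $s$ on most of the current one. A fixed power of $g/s$ suppresses the old tokens even when $s$ is polynomially smaller than $U$.

One group of heads therefore handles a whole range of ages $U^{1-\kappa}\le s<U$, and $O(\log\log n)$ groups handle all ages. The readout finds the old line by consistency tests. App. B gives the full proof, including slowly mixing kernels, nearly equal slopes and repeated switches.

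### 4.2 Lower bound: the number of heads is optimal

**Theorem 3.** *Every layer with $H$ heads has*

$$R\gtrsim\frac{p^{\,1-\frac1{2^{H+1}-1}}}{\sqrt H\,\log^{3/2}(LT)}.$$

Heads that remember $N$ tokens act invertibly on their state, yet at polynomial precision they hold only $O(H\log(LT))$ bits. An entropy argument shows that they are almost blind to a change within the last $\sqrt N$ tokens, up to logarithmic factors. Each time scale can therefore be at most about the square of the previous one. The proof is in App. C.

**Corollary 4.** *Fix $w\ge k+1$ and a sufficiently large constant $B$, and let $n^2\le T\le n^B$. The least number of heads for which a layer with $L\le n^B$ attains $R\le p\log^Bn$ is $\Theta(\log\log n)$. For non-selective layers it is $\Theta(\log n/\log\log n)$. The implied constants may depend on $B$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For the lower bounds we may assume $H\le\log n$. Theorem 3 then forces $n^{1/(2^{H+1}-1)}\le\log^{O(B)}n$. In the non-selective case, Theorem 1 forces $n^{1/(2H+1)}\le\log^{O(B)}n$. ∎

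## 5 Conclusion

Removing the switch token raises the number of heads needed for near-optimal prediction from one to $\Theta(\log\log(1/p))$. Selectivity is what keeps this number so small, since it lets the readout decide retrospectively which tokens to count.

These results concern representation by one layer. They are asymptotic, with large unoptimized constants, and we neither bound the width of an MLP implementing the readout nor claim that training finds the construction. The exact base of the exponential in Theorems 2 and 3, the factor of two in Theorem 1, and the effect of depth remain open.

## A Preliminaries

### A.1 Probabilistic tools

We use three published inequalities.

- **(F1)** A square-integrable martingale with $M_0=0$ satisfies $\Pr(|M_m|\ge x,\ [M]_m+\langle M\rangle_m\le y)\le2e^{-x^2/(2y)}$ for $x,y>0$. Here $[M]$ and $\langle M\rangle$ are its total and predictable quadratic variations (Bercu & Touati, 2008).
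- **(F2)** Distributions $P,q$ satisfy $D_{\rm KL}(P\|q)\le(2+\log\|P/q\|_\infty)\|\sqrt P-\sqrt q\|_2^2$ (Birgé & Massart, 1998).
- **(F3)** For a fixed nonzero polynomial $G$ of degree $D$ on a convex body, the set $\{|G|\le\varepsilon\}$ has volume $O(\varepsilon^{1/D})$ (Carbery & Wright, 2001).

For a kernel $P$ with positive entries, let $\pi_P$ be the stationary law of $(c_j,x_j)$, with context marginal $\pi_P(c)$. Let $f(P)$ be the stationary frequency of the symbol $1$.

**Lemma 1.** *Suppose all entries of $P$ are at least $\eta$.*

1. *$\pi_P(c)\ge\eta^k$ for every context $c$.*
2. *In $m$ steps from any context, with probability at least $1-n^{-4}$, every $z\in\mathcal X^{k+1}$ occurs $m\pi_P(z)+O(\eta^{-k}\sqrt{m\log n})$ times.*
3. *$|f(\widetilde P)-f(P)|\lesssim\eta^{-k}\|\widetilde P-P\|_\infty$ for every positive kernel $\widetilde P$.*

*Proof.* Every context is reached from every other in $k$ steps with probability at least $\eta^k$. This gives item 1. It also shows that

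$$G(c)=\sum_{j\ge1}\big[\Pr((c_j,x_j)=z\mid c_1=c)-\pi_P(z)\big]$$

satisfies $|G|\le k\eta^{-k}$. Under $P$, the variables $\mathbf 1\{(c_j,x_j)=z\}-\pi_P(z)+G(c_{j+1})-G(c_j)$ are martingale differences, so Azuma's inequality gives item 2. Under the stationary $\widetilde P$-chain, their mean is $\pi_{\widetilde P}(z)-\pi_P(z)$, while their conditional mean is $O(\eta^{-k}\|\widetilde P-P\|_\infty)$. This gives item 3. ∎

Call $(P,Q)$ **$U$-regular** if all entries of both kernels are at least $U^{-1/(100k)}$ and $|f(P)-f(Q)|\ge U^{-0.01}$.

**Lemma 2.** *There is $\kappa\in(0,1/200]$ such that two independent random kernels fail to be $U$-regular with probability $O(U^{-\kappa})$.*

*Proof.* An entry is below $\varepsilon$ with probability $O(\varepsilon^\beta)$. By Cramer's rule, $f=G_1/G_2$ for polynomials $G_1,G_2$, and $f$ is not constant. Hence $|f(P)-f(Q)|\gtrsim|G_1(P)G_2(Q)-G_1(Q)G_2(P)|$, and the polynomial on the right is nonzero. The Dirichlet density belongs to $L^{1+\varepsilon_0}$ for some $\varepsilon_0>0$. Apply (F3) and Hölder's inequality. ∎

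### A.2 Relation to the Mamba-2 block

In the notation of Bondaschi et al., the state of a head is $\sum_z\boldsymbol v_t^h(z)\,\tilde{\boldsymbol x}^{(z)}\boldsymbol b^{(z)\top}$. Their projections, output gate, MLP and softmax form a function of $(\boldsymbol v_t,z_t)$. Since $\|\boldsymbol v_t\|_\infty\le T$, its Lipschitz constant is polynomial in $T$, the widths and the weights. Our lower bounds therefore apply to their model and to its multi-head version.

Conversely, with one-hot embeddings, every gate $a:\mathcal X\to(0,1)$ has the Mamba-2 form $\exp(-\mathrm{softplus}(\text{linear}))$. The convolution channels $\mathrm{ReLU}(\sum_{i<w}S^ix_{t-i}-\theta)$, for $S^w$ suitable thresholds $\theta$, span all functions of the window. The step-size factor only rescales each coordinate of (1) by a known positive number. Thus Mamba-2 heads realize our states up to an invertible linear map. The readout is a continuous function on a bounded set, to be approximated by a sufficiently wide MLP.

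## B Proofs of the upper bounds

Here $\Lambda=\log n$ and $z_t=(c_t,x_t)$. We prove the following statement.

**Proposition 5.** *For $2\le r\le n$, some layer with $O(1+\log(\Lambda/\log r))$ heads and $L\lesssim n^{101}$ has $R\lesssim pr\Lambda^{110}$.*

Theorem 2 follows by taking $r=\max\{2,n^{\exp(1-\gamma H)}\}$ for a small constant $\gamma$. If $r\Lambda^{100}\ge n$, the uniform prediction already satisfies both claims, so assume otherwise.

### B.1 Scales and heads

With $\kappa$ from Lemma 2, set

$$U_1=\lceil r\Lambda^{100}\rceil,\qquad U_{i+1}=\big\lceil\min\{U_i^{1+\kappa},\sqrt{nU_i}\}\big\rceil,\tag{3}$$

and stop at the first $J$ with $U_J\ge n/r$. All scales are at most $n$. Each step multiplies $\log U_i$ by at least $1+\kappa$ or at least halves $\log(n/U_i)$. Before stopping, both quantities lie in $[\log r,\Lambda]$. Hence $J\lesssim1+\log(\Lambda/\log r)$.

At scale $U=U_i$, put $\lambda=5\Lambda/U$ and $\theta=n^{-6}$. Use the $153$ gates

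$$a_{j,l}(x)=\exp\Big(-\lambda-\frac{\theta\,(j+l\mathbf 1\{x=1\})}{U}\Big),\qquad j,l\in\mathbb Z_{\ge0},\quad j+l\le16.$$

A *line* of this scale is a function $g(u,Y)=Y-\alpha u-b$ with slope $\alpha\in\{0,1/U,\dots,1\}$ and integer intercept $|b|\le U$. Note that $|g|\le2U$ on $[0,U]^2$. Let $\Psi_i$ consist of the constant $1$ and all polynomials

$$\psi=\Big(\frac{g\,g'}{2M}\Big)^4,\qquad g,g'\text{ lines},\quad M\in\mathbb Z\cap[U^{1.9},4U^2].$$

This family has size $n^{O(1)}$. For $t\ge U$, with $Y_u$ as in Sec. 4.1.1, define the weighted counts

$$W_\psi(c,y)=\sum_{0\le u<U}e^{-\lambda u}\psi(u,Y_u)\mathbf 1\{z_{t-u}=(c,y)\},\qquad W_\psi(c)=\sum_yW_\psi(c,y).$$

**Lemma 3.** *For $\psi\in\Psi_i$ there are linear functions $\widehat W_\psi,\widehat W_{\psi^2}$ of a vector $\boldsymbol v$ that are within $1/n$ of $W_\psi,W_{\psi^2}$ whenever $t\ge U_i$ and $\|\boldsymbol v-\boldsymbol v_t\|_\infty\le n^{-100}$.*

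*Proof.* Unrolling (1) gives

$$e^{-\theta l\mathbf 1\{y=1\}/U}\boldsymbol v_t^{j,l}(c,y)=\sum_{u<t}e^{-\lambda u}e^{-\theta ju/U}e^{-\theta lY_u/U}\mathbf 1\{z_{t-u}=(c,y)\}.$$

For $d_1+d_2\le16$, combine these identities with coefficients $\theta^{-d_1-d_2}(-1)^{j+l}\binom{d_1}{j}\binom{d_2}{l}$. The token of age $u$ receives the weight

$$e^{-\lambda u}\chi(u/U)^{d_1}\chi(Y_u/U)^{d_2},\qquad\chi(x)=\frac{1-e^{-\theta x}}\theta\in[x-\theta x^2/2,\ x].$$

There are three errors:

- Replacing $\chi(x)$ by $x$ for $u<U$ costs $O(\theta U)$.
- The terms with $u\ge U$ sum to at most $\sum_{u\ge U}n^{-5u/U}(2u/U)^{16}\lesssim n^{-4}$.
- The error in $\boldsymbol v$ contributes $O(\theta^{-16}n^{-100})=O(n^{-4})$.

As polynomials in $(u/U,Y/U)$, both $\psi$ and $\psi^2$ have degree at most $16$ and coefficients $O(U^{0.8})$. The claim follows by linearity. ∎

### B.2 The decoder

A kernel $\widetilde P$ **passes the test** $(i,\psi)$, for $\psi\in\Psi_i$, if for all $(c,y)$

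$$\big(\widehat W_\psi(c,y)-\widetilde P(y|c)\widehat W_\psi(c)\big)^2\le C_1\Lambda\big(1+|\widehat W_{\psi^2}(c,y)|+\widetilde P(y|c)\,|\widehat W_{\psi^2}(c)|\big),$$

where $C_1$ is a large constant. A *grid kernel* has entries that are positive multiples of $n^{-5}$. A grid kernel $\widetilde P$ attains:

- **rank $0$** always;
- **rank $2i$**, for $1\le i\le J$, if it passes every test at scales $1,\dots,i$;
- **rank $2i+1$**, for $1\le i<J$, if it attains rank $2i$ and has a *witness*. This is a line $\tilde g$ of scale $i+1$, with slope at distance at least $U_{i+1}^{-0.01}/2$ from $f(\widetilde P)$, such that $\widetilde P$ passes $(i+1,(g\tilde g/2M)^4)$ for all $g$ and $M$.

Given $\boldsymbol v$, the decoder returns a grid kernel $\widetilde P_{\boldsymbol v}$ of the highest attainable rank. This is a search over $n^{O(1)}$ candidates and tests.

### B.3 Accuracy of the decoder

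Fix $t$ and condition on all kernels. Let $P=P_t$, and let $s$ be the number of tokens in the current segment so far. Let $P^\circ$ be a grid kernel within $Sn^{-5}$ of $P$. With probability at least $1-1/n$, the following two statements hold.

**(G1)** The estimate of Lemma 1(2) holds on every subinterval of the last $n$ times that lies inside one segment, with $\eta$ the least entry of its kernel.

**(G2)** For every scale with $U_i\le t$, every $\psi\in\Psi_i$ and every $(c,y)$, the weights $\omega_u=e^{-\lambda u}\psi(u,Y_u)\mathbf 1\{c_{t-u}=c\}$ satisfy

$$\Big(\sum_{u<U_i}\omega_u\big(\mathbf 1\{x_{t-u}=y\}-P_{t-u}(y|c)\big)\Big)^2\lesssim\Lambda\Big(1+\sum_{u<U_i}\omega_u^2\big(\mathbf 1\{x_{t-u}=y\}+P_{t-u}(y|c)\big)\Big).$$

Statement (G1) is a union bound. In (G2), the weight of a token depends on later tokens, but only through the total number $Z$ of ones among the last $U_i$ tokens. Indeed,

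$$Y_u=Z-\#\{j:\ t-U_i<j<t-u,\ x_j=1\}.$$

Substitute each fixed $Z\in\{0,\dots,U_i\}$ in this formula. The weights become predictable and polynomially bounded, and $[M]+\langle M\rangle$ is at most twice the sum on the right of (G2). Apply (F1) at $O(\Lambda)$ dyadic levels of the variation, and take a union bound over $Z,i,\psi,c,y$.

For the rest of this subsection, assume (G1), (G2) and $\|\boldsymbol v-\boldsymbol v_t\|_\infty\le n^{-100}$.

**Lemma 4.** *Let $U_i\le t$ and $\psi\in\Psi_i$, and suppose that $\psi(u,Y_u)\le1/U_i$ for $s\le u<U_i$. Then $P$ and $P^\circ$ pass $(i,\psi)$. If also $\psi(u,Y_u)\le1$ for all $u<U_i$, then every $\widetilde P$ that passes $(i,\psi)$ satisfies*

$$\Big(\sqrt{\widetilde P(y|c)}-\sqrt{P(y|c)}\Big)^2\lesssim\frac{\Lambda}{1+W_\psi(c)}.$$

*Proof.* Replacing $P_{t-u}$ by $P$ changes each sum in (G2) by at most $1$. Since $e^{-2\lambda u}\le e^{-\lambda u}$, Lemma 3 shows that $P$ passes when $C_1$ is large. So does $P^\circ$, because the weighted counts are $O(n^2)$.

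Under the second hypothesis, $0\le W_{\psi^2}\le W_\psi$. Put $A=W_\psi(c,y)$ and $B=\widetilde P(y|c)W_\psi(c)$. Passing gives $(A-B)^2\lesssim\Lambda(1+A+B)$, and hence $(\sqrt A-\sqrt B)^2\lesssim\Lambda$. The same holds for $P$. The triangle inequality bounds the left side of the claim by $O(\Lambda/W_\psi(c))$, and it is also at most $1$. ∎

Let $K_m(c)=\#\{0\le u<m:c_{t-u}=c\}$, and set $U_{J+1}=\infty$. Suppose $U_i\le s<U_{i+1}$. Call $t$ *regular* if $i<J$, the previous segment has length at least $U_{i+1}$, and its kernel $Q$ makes $(P,Q)$ $U_{i+1}$-regular. Define

$$m(t)=\begin{cases}0,&s<U_1,\\ \lfloor s/\Lambda\rfloor,&t\text{ regular},\\ \lfloor U_i/\Lambda\rfloor,&\text{otherwise}.\end{cases}$$

**Lemma 5.** *For all $(c,y)$,*

$$\Big(\sqrt{\widetilde P_{\boldsymbol v}(y|c)}-\sqrt{P(y|c)}\Big)^2\lesssim\frac{\Lambda^9}{1+K_{m(t)}(c)}.$$

*Proof.* Write $\widetilde P=\widetilde P_{\boldsymbol v}$. The claim is trivial for $s<U_1$, so let $U_i\le s<U_{i+1}$. By Lemma 4, $P^\circ$ attains rank $2i$. Therefore $\widetilde P$ passes $(i,1)$. Since $e^{-\lambda u}\ge e^{-5}$ for $u\le U_i/\Lambda$,

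$$\Big(\sqrt{\widetilde P(y|c)}-\sqrt{P(y|c)}\Big)^2\lesssim\frac\Lambda{1+K_{\lfloor U_i/\Lambda\rfloor}(c)}.\tag{4}$$

This settles the irregular case. Now let $t$ be regular and put $U=U_{i+1}$. By (3), $s\ge U_i\ge U^{0.99}$ and $\Lambda\le U^{0.01}$.

*Step 1: a coarse estimate.* By (G1) and $\pi_P(c)\ge U^{-0.01}$, every interval $I$ in the current segment with $|I|\gtrsim U^{0.98}$ satisfies

$$\#\{j\in I:c_j=c\}=(1+o(1))\,|I|\,\pi_P(c).\tag{5}$$

Thus (4) gives $\|\widetilde P-P\|_\infty\lesssim U^{-0.48}$, and Lemma 1(3) gives $|f(\widetilde P)-f(P)|\lesssim U^{-0.47}$.

*Step 2: the old line is a witness.* By (G1),

$$Y_u=\begin{cases}f(P)u+O(U^{0.52}),&u<s,\\ f(Q)u+(f(P)-f(Q))s+O(U^{0.52}),&s\le u<U.\end{cases}$$

Let $g$ be the line obtained by rounding the slope and intercept in the second case. For $s\le u<U$ and all $g',M$, the polynomial $(gg'/2M)^4$ takes at $(u,Y_u)$ a value

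$$O\big((U^{1.52}/U^{1.9})^4\big)\le1/U.$$

By Lemma 4, $P$ and $P^\circ$ pass all these tests. By regularity and Lemma 1(3), $g$ also meets the slope condition for $P^\circ$. So $P^\circ$ attains rank $2i+1$.

Hence the decoder's rank is at least $2i+1$. If it equals $2i+1$, let $\tilde g$ be the witness of $\widetilde P$. If it is higher, let $\tilde g=g$. In both cases $\widetilde P$ passes $(i+1,(g\tilde g/2M)^4)$ for every $M$. By Step 1, the slopes of $g$ and $\tilde g$ are both at least $U^{-0.01}/3$ away from $f(P)$.

*Step 3: the test retains the current segment.* The quadratic

$$\varphi(u)=g(u,f(P)u)\,\tilde g(u,f(P)u)$$

has leading coefficient of modulus at least $U^{-0.02}/9$. Therefore

$$U^{1.96}\lesssim\max_{[0,s]}|\varphi|\le4U^2.$$

Take $M=\lceil\max_{[0,s]}|\varphi|\rceil$ and $\psi=(g\tilde g/2M)^4\in\Psi_{i+1}$. For $u<s$ we have $(g\tilde g)(u,Y_u)=\varphi(u)+O(U^{1.52})$. Thus $\psi(u,Y_u)\le1$, and both hypotheses of Lemma 4 hold.

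Let $m=\lfloor s/\Lambda\rfloor$. By equivalence of norms on quadratics, $\max_{[0,m]}|\varphi|\gtrsim M(m/s)^2\gtrsim M/\Lambda^2$, and $|\varphi|$ exceeds half of this maximum on a subinterval of $[0,m]$ of length $\gtrsim m$. On that subinterval, $\psi(u,Y_u)\gtrsim\Lambda^{-8}$ and $e^{-\lambda u}\ge e^{-5}$. By (5),

$$W_\psi(c)\gtrsim\Lambda^{-8}m\,\pi_P(c)\gtrsim\Lambda^{-8}K_m(c).$$

Lemma 4 completes the proof. ∎

### B.4 A Lipschitz readout

Define

$$\rho_{c,y}(\boldsymbol v)=\inf_{\boldsymbol v'}\Big[\sqrt{\widetilde P_{\boldsymbol v'}(y|c)}+n^{100}\|\boldsymbol v-\boldsymbol v'\|_\infty\Big]\in[0,1].$$

This function is $n^{100}$-Lipschitz. Only vectors $\boldsymbol v'$ within $n^{-100}$ of $\boldsymbol v$ matter in the infimum. So Lemma 5 holds with $\rho_{c,y}(\boldsymbol v_t)$ in place of $\widetilde P_{\boldsymbol v}(y|c)^{1/2}$.

The context $c_{t+1}$ is part of $z_t$. Predict

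$$q_t(y)\ \propto\ \rho_{c_{t+1},y}(\boldsymbol v_t)^2+1/n.$$

Then $L\lesssim n^{101}$ and $q_t\ge1/(2Sn)$, so the loss is always $O(\Lambda)$. Normalizing a vector at most doubles its distance to a unit vector. Apply (F2), and charge $O(\Lambda)$ for a switch at time $t+1$ or a failure of (G1) or (G2). This gives

$$R_t\lesssim p\Lambda+\Lambda^{10}\,\mathbb E\frac1{1+K_{m(t)}(c_{t+1})}.\tag{6}$$

### B.5 Summing over time

Call the fraction in (6) the *cost* of time $t$. Consider at most $m+1$ consecutive times, all with $m(t)\ge m$. The $j$-th of them with a given context $c_{t+1}$ costs at most $1/j$. Their total cost is therefore at most $S^k(1+\log(m+1))\lesssim\Lambda$.

Condition on a segment starting at a given time after $n+1$, and divide its times according to $s$.

- Times with $s<U_1$ cost at most $U_1\lesssim r\Lambda^{100}$.
- Regular times split into $O(\Lambda)$ ranges, in each of which $s$ varies by a factor of at most two. Each range costs $O(\Lambda^2)$.
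- For $i<J$, the range $U_i\le s<U_{i+1}$ is irregular with probability $O(pU_{i+1}+U_{i+1}^{-\kappa})$, by Lemma 2. It then costs $O(\Lambda^2U_{i+1}/U_i)$. By the two terms of the minimum in (3), the product is $O(\Lambda^2)$.
- Times with $s\ge U_J$ cost $O(r\Lambda^2)$ in expectation, since the mean segment length is at most $n$.

The expected cost of a segment is thus $O(r\Lambda^{100})$. Segments start at rate $p$, and those starting by time $n+1$ have expected total length $O(n)$. Since $T\ge n^2$, averaging (6) gives $R\lesssim pr\Lambda^{110}$. This proves Proposition 5 and Theorem 2. ∎

**Upper bound in Theorem 1.** We may assume $H\le\log n$, since further heads improve the stated bound only by a constant factor. Put $r=n^{1/(H+1)}$ and $U_i=\lceil r^i\rceil$ for $1\le i\le J=H$. At scale $i$ use only the constant gate $e^{-5\Lambda/U_i}$ and the family $\Psi_i=\{1\}$, and allow only even ranks.

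The proof of (4) is unchanged, so (6) holds with every time treated as irregular. Each of the $H+1$ ranges of $s$ has expected cost $O(r\Lambda^2)$ per segment. Hence $R\lesssim Hpr\Lambda^{12}$. ∎

## C Proofs of the lower bounds

In this appendix $\Lambda=\log(LT)$. We may assume $H\le n$, since otherwise (2) suffices. We may also assume $w\ge k+1$. Indeed, the state for a shorter window is obtained by summing coordinates, which changes $L$ only by a constant factor.

Define the time scale of head $h$ by

$$\tau_h=\Big(\max_z\log\frac1{|a_h(z)|}\Big)^{-1}\in[0,\infty].$$

**Proposition 6.** *Let $1\le m\le N\le n$, and suppose every head is fast ($\tau_h\le m$) or slow ($\tau_h\ge N$). For $2n\le t\le T$:*

- *(a) $R_t\gtrsim p\sqrt N/(m\sqrt H\Lambda^{3/2})$.*
- *(b) If the layer is non-selective, then $R_t\gtrsim p\sqrt{N/m}\,/(\sqrt H\Lambda)$.*
- *(c) If all heads are fast, then $R_t\gtrsim1/(m\Lambda)$.*

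**Proof of Theorem 3 and of the lower bound in Theorem 1.** For Theorem 3, put $r=n^{1/(2^{H+1}-1)}$ and $m_i=r^{2^{i+1}-2}$ for $0\le i\le H$. Then $m_H=n/r$ and $\sqrt{m_{i+1}}/m_i=r$.

If every $\tau_h\le m_H$, apply (c). Otherwise at most $H-1$ time scales lie below $m_H$. One of the $H$ open intervals $(m_i,m_{i+1})$ then contains none of them, and (a) applies. In both cases $R_t\gtrsim pr/(\sqrt H\Lambda^{3/2})$. Average over $t$.

For Theorem 1, use $r=n^{1/(2H+1)}$ and $m_i=r^{2i}$, with (b) in place of (a). ∎

### C.1 Reduction to a coupling

Round $N$ down to an integer. In case (c), take $N=n$ and regard no head as slow. For a large constant $C_0$ and a small constant $c_0$, set

$$\ell=\lceil C_0m\Lambda\rceil,\qquad\delta=\frac{c_0}{\sqrt\ell},\qquad s_*=\begin{cases}c_0\sqrt{N/(H\Lambda)}&\text{in (a)},\\ c_0\sqrt{N\ell/(H\Lambda)}&\text{in (b)},\\ N/4&\text{in (c)}.\end{cases}$$

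All three claims read $R_t\gtrsim ps_*/\ell$. By (2) we may assume $s_*\ge\ell$, and then $\ell\le s_*\le N/4$.

Let $\mathcal K$ be the set of kernels with all entries at least $\eta=1/(2S)$. Given $P$, obtain $P'$ by moving mass $\delta$ from symbol $2$ to symbol $1$ in every row. A stretch of tokens acts on head $h$ by an affine map $\boldsymbol v\mapsto A_h\boldsymbol v+\boldsymbol B_h$.

**Lemma 6.** *Let $Q,P,P'\in\mathcal K$ and $1\le s\le s_*$. There is $b\le N/2$ such that the following holds for every initial window. Consider $b$ tokens drawn from $Q$, followed by $s$ tokens drawn from either $P$ or $P'$. The two stretches can be coupled so that, with probability at least $0.8$, they end in the same window and every slow head satisfies*

$$A_h=A_h',\qquad\|\boldsymbol B_h-\boldsymbol B_h'\|_\infty\le\frac\delta{2L}.$$

**Proof of Proposition 6.** For each integer $1\le s\le s_*$, consider the event that

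- the current segment has exactly $\ell+s$ tokens at time $t$, and continues at time $t+1$;
- the previous segment has at least $N$ tokens, and its kernel $Q$ lies in $\mathcal K$.

These events are disjoint, and each has probability $\gtrsim p$. Condition on one of them and on $Q$. Let $\mathcal R(P)$ be the conditional risk when the current kernel is $P$.

Suppose $P,P'\in\mathcal K$, and couple the two histories as follows. They are identical until $b$ steps before the switch. The next $b+s$ tokens are coupled by Lemma 6. From a common window, the laws of the last $\ell$ tokens have KL divergence $O(\ell\delta^2)=O(c_0^2)$, so these tokens can be made equal with probability at least $0.9$.

Each block of $w$ tokens equals any given window with conditional probability at least $\eta^w$. So with probability at least $0.9$, every window occurs $\Omega(\ell)$ times among the last $\ell$ tokens.

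All these events hold together with probability at least $0.6$. The slow states then differ by at most $\delta/(2L)$. The fast states differ by at most $2Te^{-\Omega(\ell/m)}\le\delta/(2L)$, for large $C_0$.

The two predictions thus differ by at most $\delta/2$, while the true probabilities of symbol $1$ differ by $\delta$. Pinsker's inequality gives $\mathcal R(P)+\mathcal R(P')\gtrsim\delta^2$.

Integrate over the kernels $P$ with entries at least $3/(4S)$. The map $P\mapsto P'$ is a translation, and the prior density is bounded below on $\mathcal K$. Hence $\mathbb E\,\mathcal R(P)\gtrsim\delta^2$. Summing over $s$ gives $R_t\gtrsim ps_*\delta^2\gtrsim ps_*/\ell$. ∎

### C.2 Proof of Lemma 6

**The last window.** Let hybrid $i$, for $0\le i\le s$, use $P$ for the first $i$ tokens after the switch and $P'$ for the rest. Hybrids $i-1$ and $i$ differ only in the kernel at position $j=b+i$.

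Couple them to agree before $j$ and to disagree at $j$ with probability $\delta$. Afterwards they draw the same uniform token with probability $1/2$ at each step, and they stay together once their contexts agree. All disagreements then lie in $[j,j+d)$, where, conditionally on the past,

$$\Pr(d\ge l)\lesssim\delta e^{-\Omega(l)}\qquad(l\ge1).\tag{7}$$

Summed over $i$, the probabilities that the last windows disagree total $O(\delta)$. So the laws of $z_{b+s}$ under $P$ and $P'$ are within $O(\delta)$ in total variation. This proves case (c).

**Smoothing.** Let $\boldsymbol\xi$ have independent circular complex Gaussian coordinates, one for each coordinate of a slow head, with standard deviation $\sigma=(LT)^{-3}$. By Chebyshev's inequality, $\|\boldsymbol\xi\|_\infty\le\delta/(4eL)$ with probability at least $0.99$.

We use the Gaussian channel bound in the following form. A signal with coordinates $O(N)$, observed in such noise with standard deviations at least $\sigma/e$, conveys information at most

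$$HS^w\log\big(1+O(N^2/\sigma^2)\big)\lesssim H\Lambda.\tag{8}$$

**Case (a): arbitrary gates.** First run the $Q$-chain for $N$ steps from the initial window $z_0$. Let $G_j$ consist of the counts of the windows $z_1,\dots,z_j$, together with the slow states at time $j$ when started from $\boldsymbol\xi$. Slow gates are nonzero, so $G_j=\mathsf T_{z_j}G_{j-1}$ for bijections $\mathsf T_z$.

The counts have entropy $O(\log N)$. They determine the slow gate products, which have modulus at least $1/e$. Hence (8) gives $I(z_1^N;G_N)\lesssim H\Lambda$.

Put $I_j=I(z_{j-1};G_j\mid z_j)$. The chain rule gives

$$I(z_1^N;G_N)\ge\sum_{j=2}^NI(z_{j-1};G_N\mid z_j^N)=\sum_{j=2}^NI(z_{j-1};G_j\mid z_j^N)=\sum_{j=2}^NI_j.$$

The first equality uses bijectivity, and the second uses the Markov property.

Sum this bound over the finitely many $z_0$. There are $\gtrsim N/s_*$ disjoint intervals $(b,b+\lfloor s_*\rfloor]$ with $w\le b\le N/2$. For one of them, and for all $z_0$, the sum of $I_j$ over the interval is $O(s_*H\Lambda/N)$. By Cauchy–Schwarz,

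$$\sum_{j=b+1}^{b+s}\sqrt{I_j}\lesssim s_*\sqrt{H\Lambda/N}=c_0.$$

Let $\nu_j^z$ be the law of $G_j$ given $z_j=z$. Given $(z_{j-1},z_j)=(z,z')$, its law is $\mathsf T_{z'}\nu_{j-1}^z$. For $j>w$, every feasible pair $(z,z')$ has probability at least $\eta^{w+1}$. Pinsker's inequality therefore gives

$$\|\mathsf T_{z'}\nu_{j-1}^z-\nu_j^{z'}\|_{\rm TV}\lesssim\sqrt{I_j}.$$

By the triangle inequality, *every* feasible continuation $z_b,\dots,z_{b+s}$ satisfies

$$\big\|\mathsf T_{z_{b+s}}\cdots\mathsf T_{z_{b+1}}\nu_b^{z_b}-\nu_{b+s}^{z_{b+s}}\big\|_{\rm TV}\lesssim c_0.$$

Now draw the continuation from $P$ or $P'$. Given $z_b$, it is independent of $G_b$. Up to an error $O(c_0)$, the law of $(z_{b+s},G_{b+s})$ is thus determined by the law of $z_{b+s}$. The two joint laws are therefore within $O(c_0+\delta)\le0.1$.

Take a maximal coupling of them, and extend it to the underlying tokens and noises. On agreement, $A_h=A_h'$ and $\boldsymbol B_h-\boldsymbol B_h'=A_h(\boldsymbol\xi_h'-\boldsymbol\xi_h)$. The bound on $\|\boldsymbol\xi\|_\infty$ proves case (a).

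**Case (b): constant gates.** Here $A_h=A_h'$ automatically. Take $b=\lfloor N/2\rfloor$, let $\boldsymbol B$ collect the slow vectors $\boldsymbol B_h$, and let $a$ denote multiplication by $a_h$ on head $h$. As in case (a), it suffices to show that the two laws of $(z_{b+s},\boldsymbol B+e\boldsymbol\xi)$ are within $0.1$.

Compare two consecutive hybrids, which differ at position $j$. Condition on $z_{j-1}$ and on both coupled continuations, and suppose their last windows agree. The vectors $\boldsymbol B,\boldsymbol B'$ share the random part

$$\boldsymbol B_{\rm past}=\sum_{1\le j'<j}a^{b+s-j'}\boldsymbol e_{z_{j'}}.$$

They differ by a sum of at most $d$ fixed vectors. Each is the effect $\boldsymbol\Delta$ of substituting one token, at a position $j_0\in[j,j+d)$ with $j_0\le b+s-w$. We claim that, conditionally on $z_{j-1}$,

$$\mathrm{TV}\big(\boldsymbol B_{\rm past}+e\boldsymbol\xi,\ \boldsymbol B_{\rm past}+e\boldsymbol\xi+\boldsymbol\Delta\big)\lesssim\sqrt{dH\Lambda/N}.\tag{9}$$

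By (7), $\mathbb E\,d^{3/2}\lesssim\delta$. So (9), summed over substitutions and hybrids, bounds the total distance by

$$O\big(\delta+s\delta\sqrt{H\Lambda/N}\big)=O(c_0),$$

as required. It remains to prove (9).

*Planting copies of the substitution.* The substitution replaces a word $y$ of length $2w-1$, centered at $j_0$, by a word $y'$ that differs only in its middle letter. Put $D=d+2w$ and $K=\lfloor N/(4D)\rfloor$. For $1\le l\le K$, let slot $l$ be the interval of length $2w-1$ centered at $j_0-lD$. The slots are disjoint, lie inside the stretch, and precede the window $z_{j-1}$. Because the gates are constant, replacing $y$ by $y'$ in slot $l$ adds exactly $a^{lD}\boldsymbol\Delta$ to $\boldsymbol B_{\rm past}$.

Whatever precedes a slot, each of $y,y'$ fills it with probability at least $\rho=\eta^{2w-1}$. We may therefore generate the tokens as follows. Each slot is independently *free* with probability $\rho$. A free slot receives $y$ or $y'$ according to a fair bit $\epsilon_l$, and any other slot is drawn from the residual law.

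Since $y$ and $y'$ share their last $w-1\ge k$ letters, the bits affect no other token. Let $\mathcal F$ be the set of free slots, and put

$$\boldsymbol X_l=\mathbf 1\{l\in\mathcal F\}\,\epsilon_l\,a^{lD}\boldsymbol\Delta.$$

Given $\mathcal F$ and all other tokens, $\boldsymbol B_{\rm past}$ is a fixed vector plus $\sum_{l=1}^K\boldsymbol X_l$. Let $\zeta(\mathcal F)$ be the total variation distance, given $\mathcal F$, between $\sum_{l=1}^K\boldsymbol X_l+e\boldsymbol\xi$ and its translate by $\boldsymbol\Delta$. The left side of (9) is at most

$$\mathbb E[\zeta(\mathcal F)\mid z_{j-1}]\le\eta^{-w}\,\mathbb E\,\zeta(\mathcal F).$$

*The entropy bound.* Add an independent fictitious slot $l=0$, defined in the same way. By (8) and the chain rule,

$$H\Lambda\gtrsim I\Big(\epsilon_0^K;\sum_{i=0}^K\boldsymbol X_i+\boldsymbol\xi\ \Big|\ \mathcal F\Big)=\sum_{l=0}^KI\Big(\epsilon_l;\sum_{i=l}^K\boldsymbol X_i+\boldsymbol\xi\ \Big|\ \mathcal F\Big).$$

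Multiply the observation in the $l$-th term by $a^{-lD}$ and shift the indices. The term becomes

$$I\Big(\epsilon_0;\sum_{i=0}^{K-l}\boldsymbol X_i+a^{-lD}\boldsymbol\xi\ \Big|\ \mathcal F\Big).$$

Slow heads satisfy $|a_h^{-lD}|\le e$. Adding independent Gaussian noise and the missing $\boldsymbol X_i$ can only decrease information. Each term is therefore at least

$$I\Big(\epsilon_0;\sum_{i=0}^{K}\boldsymbol X_i+e\boldsymbol\xi\ \Big|\ \mathcal F\Big)\ge\frac\rho2\,\mathbb E\,\zeta(\mathcal F)^2,$$

where the inequality is Pinsker's, applied when slot $0$ is free. Since $K+1\gtrsim N/d$, we obtain $\mathbb E\,\zeta(\mathcal F)\lesssim\sqrt{dH\Lambda/N}$. This proves (9) and the lemma. ∎
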